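# EXACT PENALTIES UNDER LINEAR INDEPENDENCE: A PROOF ON A CUBE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a local minimum of a continuously differentiable nonlinear program at which the gradients of the active constraints are linearly independent. We give a short proof that it is a local minimum of the weighted $\ell_1$ penalty function when each weight exceeds the absolute value of its Lagrange multiplier, and that it is not when some weight is smaller than that value. This is Lasserre's theorem, without its hypothesis on second derivatives. The proof minimizes the penalty function once, over a small cube, and uses neither an implicit function theorem nor an error bound.

**Key Words:** Exact penalization, Lagrange multipliers, linear independence constraint qualification.

## I. Introduction

Lasserre [1] stated that, at a local minimum with independent active gradients and under a condition on the Hessians of the constraints, the multipliers determine the threshold at which a penalty becomes exact. The convex case is due to Bertsekas [2]. Han and Mangasarian [3] obtained a threshold of this kind under second order sufficient conditions. We assume no second order condition, and the minimum need not be strict. The statement in this form follows from standard regularity theory (see [4], [5] for that approach). Our contribution is the proof.

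The shortest earlier arguments known to us have two stages. They first attach a nearby feasible point to each infeasible point, and then compare the values at the two points. The first stage contains the difficulty. It rests either on the inverse function theorem, which turns the constraints into coordinates, or on an error bound (see [6, Section 2.3]). Abbasov [8, Theorem 3.4] has recently carried it out by elementary means, solving an auxiliary problem for each infeasible point, but his threshold is given by a Lipschitz constant and a slope instead of the multipliers.

Here the first stage is omitted. After an affine change of variables, we minimize the penalty function itself over a cube. If the minimizer violated constraint $j$, a small change of coordinate $j$ would lower the penalty function without leaving the cube. The only existence theorem needed from analysis is that a continuous function attains its minimum on a compact set.

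The ingredients have precedents. Minimizing a penalized function on a compact set is McShane's route to the multiplier rule [9]. Excluding infeasible minimizers by a descent direction is familiar from Demyanov, Di Pillo and Facchinei [7]. The signs of the constraints on opposite faces of our cube are those of the Poincaré–Miranda theorem [10], which we do not use. What we have not seen elsewhere is the use of these signs to treat boundary and interior minimizers of the penalty function by the same step.

Section II proves Theorems 1, 2 and 3 of [1], with the same numbering. The main one is Theorem 2. Section III covers the more general penalties of [1]. Section IV shows by an example that a weakening of linear independence suggested in [1] is not valid. We do not discuss the algorithm of [1].

## II. Penalty Weights and Lagrange Multipliers

The problem is

$$(P)\qquad \min f(x)\quad\text{subject to}\quad h_i(x)=0\ \ (1\le i\le m),\qquad h_i(x)\le 0\ \ (m<i\le q),$$

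with $x\in\mathbb R^n$. Throughout, $x^*$ is a feasible point, the functions $f$ and $h_i$ are differentiable near $x^*$, and their gradients are continuous at $x^*$. This holds in particular for the twice differentiable functions of [1].

### II.1. Notations and Definitions

The violation of constraint $i$ is

$$v_i=|h_i|\quad(i\le m),\qquad v_i=(h_i)_+=\max(h_i,0)\quad(i>m).$$

In both cases

$$|v_i(x)-v_i(y)|\le |h_i(x)-h_i(y)|. \tag{1}$$

For weights $c_i\ge0$, the penalty function is

$$p(x)=p(x,c)=f(x)+\sum_{i=1}^q c_i v_i(x).$$

Constraint $i$ is *active* if $h_i(x^*)=0$. A vector $\lambda$ of *Lagrange multipliers* at $x^*$ satisfies

$$\nabla f(x^*)+\sum_{i=1}^q\lambda_i\nabla h_i(x^*)=0, \tag{2}$$

with $\lambda_i\ge0$ for $i>m$ and $\lambda_i=0$ for inactive $i$. We write $e_j$ for the $j$th unit vector and $\partial_j$ for the $j$th partial derivative.

### II.2. Theorem 1

*If $\lambda$ is a vector of multipliers at $x^*$ and $c_i\ge|\lambda_i|$ for all $i$, then every directional derivative of $p$ at $x^*$ is nonnegative.*

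**Proof.** These derivatives exist because each $v_i$ is a maximum of two differentiable functions. As in [1], compare $p$ with $L=f+\sum_i\lambda_ih_i$. We have $p\ge L$, $p(x^*)=L(x^*)$ and $\nabla L(x^*)=0$, which gives the result. ∎

For the rest of Section II we assume:

**(A)** *$x^*$ is a local minimum of $(P)$, and the gradients of the active constraints at $x^*$ are linearly independent.*

Near $x^*$, inactive constraints affect neither the feasible set nor $p$, so we discard them in the proofs. Complete the vectors $a_i=\nabla h_i(x^*)$, $i\le q$, to a basis $a_1,\dots,a_n$, and take the affine functions $\langle a_i,x-x^*\rangle$ as coordinates. This preserves local minima and multipliers, and gives

$$x^*=0,\qquad h_i(0)=0,\qquad \nabla h_i(0)=e_i\qquad(i\le q). \tag{3}$$

By (2), we then have $\lambda_j=-\partial_jf(0)$ for $j\le q$.

### II.3. Theorem 2 (Sufficient condition)

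*Assume (A), and let $\lambda$ be the vector of multipliers at $x^*$. If $c_i>|\lambda_i|$ for all $i$, then $x^*$ is a local minimum of $p(\cdot,c)$.*

**Proof.** Use the coordinates (3). Choose $r>0$ so small that the functions are differentiable near the cube $Q=[-r,r]^n$ and, for all $x\in Q$ and $j\le q$,

(a) $f(x)\ge f(0)$ if $x$ is feasible;

(b) $|h_j(x)-x_j|<r$;

(c) $c_j\,\partial_jh_j(x)>|\partial_jf(x)|+\sum_{i\ne j}c_i\,|\partial_jh_i(x)|$.

Here (a) is local optimality, and (b) follows from $h_j(x)=x_j+o(\|x\|)$. At $x=0$, inequality (c) reads $c_j>|\lambda_j|$, so it holds near $0$ by continuity.

Let $z$ minimize $p$ on $Q$. Suppose that $z$ violates constraint $j$, and let $s=\pm1$ be the sign of $h_j(z)$. By (b), $sz_j>sh_j(z)-r>-r$, so $z-tse_j\in Q$ for small $t>0$. Near $z$ we have $v_j=sh_j$. Bounding the changes in the other $v_i$ by (1), we get

$$p(z-tse_j)-p(z)\le t\Big(|\partial_jf(z)|+\sum_{i\ne j}c_i|\partial_jh_i(z)|-c_j\,\partial_jh_j(z)\Big)+o(t).$$

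By (c) this is negative for small $t>0$, contrary to the choice of $z$.

Hence $z$ is feasible, and (a) gives, for every $x\in Q$,

$$p(x)\ge p(z)=f(z)\ge f(0)=p(0).\qquad ∎$$

**Note.** Unless all constraints are linear, Theorem 2 of [1] has a further hypothesis, labelled (ii) there. It asks that each nonzero $u$ orthogonal to the active gradients satisfy $\langle u,\nabla^2h_i(x^*)u\rangle\ne0$ for some active $i$. The proof above does not need it.

### II.4. Theorem 3 (Necessary condition)

*Assume (A), and let $\lambda$ be the vector of multipliers at $x^*$. If $c_j<|\lambda_j|$ for some $j$, then $p(\cdot,c)$ has a negative directional derivative at $x^*$. In particular, $x^*$ is not a local minimum of $p(\cdot,c)$.*

**Proof.** This is the argument of [1], written in the coordinates (3). Since $\lambda_j\neq0$, constraint $j$ is active. Let $s$ be the sign of $\lambda_j$. As $t\downarrow0$,

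$$f(tse_j)-f(0)=-t|\lambda_j|+o(t),\qquad v_j(tse_j)\le t+o(t),\qquad v_i(tse_j)=o(t)\quad(i\ne j).$$

Therefore $p(tse_j)-p(0)\le t(c_j-|\lambda_j|)+o(t)$. ∎

### II.5. Other Results

The statements above refer to the multipliers, whose existence is often derived from the implicit function theorem. The cube argument gives their existence as well.

**Proposition.** *Under (A), there is a unique vector of multipliers at $x^*$.*

**Proof.** In the coordinates (3), the only candidate is $\lambda_j=-\partial_jf(0)$, $j\le q$. The proof of Theorem 2 used nothing about $\lambda$ except this formula. So $0$ is a local minimum of $p$ when all $c_j>|\lambda_j|$.

For $j>q$ we have $p(te_j)-p(0)=t\,\partial_jf(0)+o(t)$ for both signs of $t$. Thus $\partial_jf(0)=0$, and (2) holds. For $m<j\le q$ and $t\downarrow0$ we have $p(-te_j)-p(0)=t\lambda_j+o(t)$. Thus $\lambda_j\ge0$. ∎

When $c_j=|\lambda_j|$, either outcome can occur (compare [6, Example 1]). For $f(x)=-x\pm x^2$ on $\mathbb R$ with the constraint $x=0$, the multiplier is $1$. The function $p(x,1)=|x|-x\pm x^2$ has a local minimum at $0$ with the plus sign, but not with the minus sign.

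## III. Generalization

### III.1. Definitions

Following [1, Section III], let each $\varphi_i:\mathbb R\to\mathbb R$ be continuous, zero for $t\le0$ and positive for $t>0$, with a finite right derivative

$$d_i=\lim_{t\downarrow0}\varphi_i(t)/t.$$

An equality is penalized by $\varphi_i(h_i)+\varphi_i(-h_i)$, and an inequality by $\varphi_i(h_i)$. In each case the term equals $\varphi_i(v_i)$, so the penalty function is

$$\Phi(x)=f(x)+\sum_{i=1}^q\varphi_i(v_i(x)).$$

### III.2. Results

**Theorem 4.** *Under their respective hypotheses, Theorems 1, 2 and 3 hold with $\Phi$ in place of $p$ and $d_i$ in place of $c_i$.*

**Proof.** For each direction $u$ we have $v_i(x^*+tu)=O(t)$ as $t\downarrow0$, and so $\Phi(x^*+tu)=p(x^*+tu,d)+o(t)$. Thus $\Phi$ and $p(\cdot,d)$ have the same directional derivatives at $x^*$. This extends Theorems 1 and 3.

For Theorem 2, choose $c_i$ with $|\lambda_i|<c_i<d_i$. Then $\varphi_i(t)\ge c_it$ for small $t\ge0$. Hence, for $x$ near $x^*$,

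$$\Phi(x)\ge p(x,c)\ge p(x^*,c)=\Phi(x^*).\qquad ∎$$

## IV. An Example

A note after Theorem 2 of [1] suggests replacing linear independence by first and second order constraint qualifications. We take these in the sense of [11]. For equality constraints, both hold if each nonzero vector orthogonal to the constraint gradients is tangent at $x^*$ to a smooth feasible arc. The following example shows that the suggested extension is false, even when hypothesis (ii) is kept.

On $\mathbb R^3$ define the $C^2$ function

$$g(x)=\Big(\big[(x_2-x_1^2)(3x_1^2-x_2)\big]_+\Big)^3,$$

and minimize $f=-g$ subject to

$$h_1=x_3-x_1^2-x_2^2=0,\qquad h_2=g^2=0.$$

Since $f$ vanishes on the feasible set, $x^*=0$ is a minimum. The gradient and Hessian of $f$ vanish there, so the first and second order necessary conditions hold with $\lambda=0$.

The vectors orthogonal to the constraint gradients at $0$ are $u=(a,b,0)$. For such $u\ne0$ we have $\langle u,\nabla^2h_1(0)u\rangle=-2(a^2+b^2)\ne0$, so (ii) holds.

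At $(x_1,x_2)=(ta,tb)$, the product in the definition of $g$ equals $t^2(b-ta^2)(3ta^2-b)$. This is nonpositive for small $|t|$, whether or not $b=0$, so $g$ vanishes there. The arc $\big(ta,\,tb,\,t^2(a^2+b^2)\big)$ is therefore feasible for small $|t|$ and tangent to $u$. Thus both qualifications hold.

Nevertheless, for any weights $c$,

$$p\big((t,\,2t^2,\,t^2+4t^4),\,c\big)=-t^{12}+c_2t^{24}<0=p(0,c)$$

for small $t\neq0$. No choice of weights is exact.

In this example $p=c_1|h_1|\ge0$ near $0$ on every line through $0$. So examining $p$ one direction at a time, as in the proof of Theorem 2 in [1], does not by itself establish a local minimum. The proof in Section II.3 gives the inequality on a whole neighborhood.

## References

[1] LASSERRE, J.B. Exact penalty functions and Lagrange multipliers, Memorandum UCB/ERL M79/31, University of California, Berkeley, 1979.

[2] BERTSEKAS, D.P. Necessary and sufficient conditions for a penalty method to be exact, Mathematical Programming, vol. 9, 1975, pp. 87–99.

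[3] HAN, S.P. and MANGASARIAN, O.L. Exact penalty functions in nonlinear programming, Mathematical Programming, vol. 17, 1979, pp. 251–269.

[4] BONNANS, J.F. Théorie de la pénalisation exacte, RAIRO Modélisation Mathématique et Analyse Numérique, vol. 24, no. 2, 1990, pp. 197–210.

[5] BURKE, J.V. An exact penalization viewpoint of constrained optimization, SIAM J. Control and Optimization, vol. 29, no. 4, 1991, pp. 968–998.

[6] DOLGOPOLIK, M.V. A unifying theory of exactness of linear penalty functions, arXiv:1802.00404.

[7] DEMYANOV, V.F., DI PILLO, G. and FACCHINEI, F. Exact penalization via Dini and Hadamard conditional derivatives, Optimization Methods and Software, vol. 9, 1998, pp. 19–36.

[8] ABBASOV, M.E. The unified separation condition: a geometric constraint qualification for smooth and nonsmooth optimization, arXiv:2609.16981, 2026.

[9] McSHANE, E.J. The Lagrange multiplier rule, American Mathematical Monthly, vol. 80, 1973.

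[10] MIRANDA, C. Un'osservazione su un teorema di Brouwer, Bollettino dell'Unione Matematica Italiana (2), vol. 3, 1940, pp. 5–7.

[11] FIACCO, A.V. and McCORMICK, G.P. Nonlinear Programming: Sequential Unconstrained Minimization Techniques, Wiley, New York, 1968.
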